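\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\name}{\texttt{XGNNCert}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Proof of Certified Robustness for\\ Explainable Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explainable graph neural networks (XGNNs) justify a prediction by returning $k$ important edges, and an attacker who edits a few edges can often replace most of them. The defense {\name} of Li et al.\ (ICLR 2025) certifies that, within an explicit attack budget, the prediction and at least $\lambda$ of the $k$ edges survive.

We give a short, direct proof of this certificate with exactly the same budget. We list the edges of the attacked graph in ranked order, stop at the $\lambda$-th original explanatory edge, and observe that the list has at most $k$ entries. The proof has no case analysis or contraposition and uses no earlier result. It includes the passage from a vote gap to the overlap of the two explanations, which the original proof asserts without argument.
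\end{abstract}

\section{Introduction}

An explainable graph neural network (XGNN) accompanies the label of a graph with a few edges that account for it \citep{ying2019,luo2020}. These explanations are easy to attack: a small edit of the graph can change them while leaving the label intact \citep{li2024}. In response, \citet{li2025} introduced {\name}, in which many subgraphs vote on both the label and the explanation. Their main theorem gives a number $M^*$ of edge edits under which the label and at least $\lambda$ of the $k$ explanatory edges are retained.

The statement about the label follows from a standard margin argument \citep{levine2021,xia2024}. The statement about the explanation raises three difficulties. First, the certificate names two edges by their ranks before the attack, and the attack can reorder the ranking. Second, the attack changes which edges are ranked. Third, the exact budget depends on how ties are broken.

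We handle these with one list. After absorbing the tie-breaking rule into the vote counts, we read the attacked ranking from the top until we have seen $\lambda$ original explanatory edges. Every edge we read must already have had a high score before the attack. The certificate allows only $k-\lambda$ other edges with such a score. So we have read at most $k$ edges, and all of them belong to the new explanation. This paper contributes:
\begin{itemize}
\item A self-contained proof of the {\name} certificate at full strength, in three short paragraphs (Appendix~\ref{app:proof}).
\item An extension, by the same argument, to attackers who also delete explanatory edges (Appendix~\ref{app:discussion}).
\end{itemize}

\section{Background and Problem Formulation}

{\bf Classifiers and explainers:}
Let $G=(\V,\E)$ be a graph. Write $\E_C$ for the set of all unordered pairs of distinct nodes, and $\bar\E=\E_C\setminus\E$ for the non-edges. A base classifier $f$ maps a graph to a label in a finite set $\mathcal C$ with $|\mathcal C|\ge2$. A base explainer $g$ maps a graph and a label to an importance value for each edge. Both are arbitrary deterministic functions. An XGNN built from them outputs a label and a set $\E_k\subseteq\E$ of $k$ explanatory edges. Throughout, $1\le\lambda\le k\le|\E|$.

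\medskip\noindent
{\bf Threat model:}
We use the model of \citet[Section~2]{li2025}. The attacker may insert edges and delete edges outside $\E_k$. Thus an \emph{attack} is a graph $\hat G=(\V,\hat\E)$ with $\E_k\subseteq\hat\E$, and its \emph{size} is $|\E\triangle\hat\E|$. A hat marks any quantity computed on $\hat G$.

\begin{definition}[Certified robustness; \citealp{li2025}]
An XGNN is \emph{$(M_\lambda,\lambda)$-certifiably robust} at $G$ if every attack of size at most $M_\lambda$ leaves the label unchanged and satisfies $|\E_k\cap\hat\E_k|\ge\lambda$.
\end{definition}

\section{{\name} and Its Certificate}

We recall the two stages of the defense and then state its guarantee. The construction and the statement are due to \citet{li2025}.

\subsection{Hybrid Subgraphs}

A hash of the node indices assigns each pair $e\in\E_C$ to a group $i_e\in\{1,\dots,T\}$. Each group $i$ also has a set $J_i\subseteq\{1,\dots,T\}\setminus\{i\}$ of other groups.\footnote{Li et al.\ suggest drawing $\lfloor pT\rfloor$ groups at random, for a parameter $p$. Any choice will do. As in their proof, the same sets $J_i$ are used for $G$ and $\hat G$.} The $i$-th \emph{hybrid subgraph} is $G_H^i=(\V,\E_H^i)$, where
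\begin{equation}\label{eq:hybrid}
\E_H^i=\{e\in\E: i_e=i\}\ \cup\ \{e\in\E_C: i_e\in J_i\}.
\end{equation}
The second set in this union does not depend on $\E$.

\subsection{Voting-based Classification and Explanation}

Number the labels $1,2,\dots$, do the same for the pairs in $\E_C$, and identify each with its number. \emph{Every ranking below is by decreasing votes, with ties going to the smaller number.}

\medskip\noindent
{\bf Voting classifier:}
A label $c$ receives $n_c=|\{i:f(G_H^i)=c\}|$ votes. The prediction $y$ is the first-ranked label.

\medskip\noindent
{\bf Voting explainer:}
Let $B(H,c)$ be the set of edges of a graph $H$ whose importance under $g(H,c)$ lies in the top $\gamma$ fraction, for a parameter $\gamma$. We only use that this set is determined by $H$ and $c$. A pair $e\in\E_C$ receives
\begin{equation}\label{eq:votes}
n_e=\big|\{i: f(G_H^i)=y \text{ and } e\in B(G_H^i,y)\}\big|
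\end{equation}
votes. The explanation $\E_k$ consists of the $k$ highest-ranked members of $\E$.

\subsection{Certified Robustness Guarantee}

Let $b$ be the second-ranked label and $l$ the $\lambda$-th ranked edge of $\E_k$. For an integer $M\ge0$, let $\bar\E_M$ consist of the $M$ highest-ranked non-edges, or all non-edges if there are fewer than $M$. Let $h_M$ be the $(k-\lambda+1)$-th ranked member of $\bar\E_M\cup(\E\setminus\E_k)$.

\begin{theorem}[Certified perturbation size; {\citealp[Section~3.3]{li2025}}]\label{thm:main}
{\name} is $(M_\lambda,\lambda)$-certifiably robust at $G$ whenever
\begin{align}
M_\lambda\le M^*&=\min\Big(\Big\lfloor\frac{n_y-n_b+\I(y<b)-1}{2}\Big\rfloor,\ M_h\Big),\quad\text{where}\label{eq:Mstar}\\
M_h&=\max\{M:\ n_l-n_{h_M}+\I(l<h_M)>2M\}.\label{eq:Mh}
\end{align}
\end{theorem}
\begin{proof}
The complete argument is in Appendix~\ref{app:proof}.
\end{proof}

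\noindent\emph{Remark:} Two points concern the scope of Theorem~\ref{thm:main}.
\begin{itemize}
\item The budget is the original one, including both tie indicators. It holds for every $f$, $g$ and hash function, with no failure probability.
\item The original statement leaves $h_M$ undefined when $\bar\E_M\cup(\E\setminus\E_k)$ has at most $k-\lambda$ members. We take the strongest reading: such an $M$ satisfies the constraint in~\eqref{eq:Mh}, and $M_h$ may be infinite.
\end{itemize}

\section{Evaluation}

Since the defense and its budget are unchanged, we compare proofs rather than run experiments. All the arguments discussed here are elementary. The gain lies in how few steps are needed to make one complete.

\medskip\noindent
{\bf Comparison with the original proof:}
The only earlier proof of Theorem~\ref{thm:main} that we know is in \citet[Appendix~A]{li2025}. It shows that $M$ edits change at most $M$ hybrid subgraphs. We keep this observation and reprove it in one sentence. It then derives two chains of inequalities, one for labels and one for edges, carrying a tie indicator through each. In our proof, one identity removes the indicators at the outset.

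The second chain shows that $l$ still beats $h_M$, and the overlap $\lambda$ is then asserted. This step needs an argument. After the attack neither $l$ nor $h_M$ need keep its rank, and $h_M$ need not be an edge of $\hat G$. Our list gives the overlap directly, without comparing the attacked votes of $l$ and $h_M$.

\medskip\noindent
{\bf Comparison with contraposition:}
An established way to supply such a step is the contraposition argument of \citet{jia2022,jia2023}. Adapted to this setting, it assumes that the overlap is below $\lambda$ and proceeds as follows:
\begin{enumerate}
\item Find one of the $\lambda$ best original edges that has left the explanation.
\item Deduce that at least $k-\lambda+1$ new edges have entered it.
\item By counting, find a new edge whose original rank is no better than that of $h_M$.
\item Bound the attacked votes of these two witnesses and contradict their order.
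\end{enumerate}
Our proof needs the same count as step~3, but it uses that count as the length of a list. The assumed failure, the two witnesses and their comparison all disappear.

\section{Related Work}

{\bf Voting-based certified defenses:}
\citet{levine2021} certify a plurality vote over hashed parts of a training set, breaking ties toward the smaller label. \citet{xia2024} apply hashing and voting to graph classification. The label part of our proof is their margin argument. Hybrid subgraphs, their stability under edits, and the use of $\bar\E_M$ as the worst set of insertions all come from \citet{li2025}. Encoding a tie-breaking rule by small offsets is folklore.

\medskip\noindent
{\bf Certified overlap of top-$k$ sets:}
\citet{levine2019} certify the top-$k$ overlap of smoothed saliency maps from a gap between two order statistics. MultiGuard \citep{jia2022} and PORE \citep{jia2023} compare the $\lambda$-th best item inside a reference set with the $(k-\lambda+1)$-th best outside it, for multi-label classifiers and recommender systems respectively. These are the closest precedents for the overlap step, and the idea of comparing these two ranks is not ours. In all three, the attacker cannot change the set of items being ranked. More recently, \citet{wang2026} certify a different intersection, between the most important features and the features that an attacker modified.

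\section{Conclusion}

The certificate of {\name} follows from bounding the length of one initial segment of the attacked ranking. This gives a complete proof with the original budget and no auxiliary lemma. We do not address the tightness of $M^*$, which \citet{li2025} leave open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Give each label or pair $x$ the \emph{score} $s_x=n_x+2^{-x}$. Rankings are then by decreasing score, without ties, and $n_x-n_z+\I(x<z)=\lceil s_x-s_z\rceil$. So, for an attack of size $d\le M^*$, Equations~\eqref{eq:Mstar} and~\eqref{eq:Mh} give
\[
s_y-s_b>2d\qquad\text{and}\qquad s_l-s_{h_M}>2M\quad\text{for some }M\ge d,
\]
where $s_{h_M}=-\infty$ if $h_M$ is undefined.

By~\eqref{eq:hybrid}, editing a pair $e$ changes only $G_H^{i_e}$, so at most $d$ hybrid subgraphs change. Hence each label score moves by at most $d$, and $y$ stays first. The votes~\eqref{eq:votes} on $\hat G$ therefore use the same label $y$, and $|\hat s_e-s_e|\le d\le M$ for every $e\in\E_C$.

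Now list the edges of $\hat G$ by decreasing $\hat s$, stopping at the $\lambda$-th member of $\E_k\subseteq\hat\E$. Since $\lambda$ members of $\E_k$ had score at least $s_l$, we stop before $\hat s$ falls below $s_l-M$. Thus every listed edge $e$ has
\[
s_e\ \ge\ \hat s_e-M\ \ge\ s_l-2M\ >\ s_{h_M}.
\]
By the definition of $h_M$, at most $k-\lambda$ members of $\bar\E_M\cup(\E\setminus\E_k)$ have $s_e>s_{h_M}$. The same bound holds for $\hat\E\setminus\E_k$, because at most $M$ edges are inserted and, in the score $s$, the $j$-th best of them is no better than the $j$-th best of $\bar\E_M$. So the list has at most $\lambda+(k-\lambda)=k$ entries. It therefore lies in $\hat\E_k$, and it contains $\lambda$ members of $\E_k$. \qed

\section{Discussion}\label{app:discussion}

{\bf Is the restriction on deletions needed?}
Yes. Theorem~\ref{thm:main} is false without the assumption $\E_k\subseteq\hat\E$ from the original threat model. Let $G$ be a triangle with all three edges in group~$1$, and take $T=2$, $J_1=\{2\}$ and $J_2=\{1\}$. Both hybrid subgraphs equal $G$. Let $f$ always return label~$1$, let $g$ rate edge~$1$ strictly above the others, and take $\gamma=1/3$ and $k=\lambda=1$. Then $n_y=n_l=2$ and $n_b=n_{h_M}=0$, so $M^*=1$. Deleting edge~$1$ nevertheless leaves overlap~$0$.

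\medskip\noindent
{\bf What can be certified without it?}
Suppose $|\E\triangle\hat\E|\le M$ and exactly $r\le k-\lambda$ edges of $\E_k$ are deleted. If fewer than $k$ edges remain, let $\hat\E_k=\hat\E$. Write $l'$ for the $(\lambda+r)$-th ranked edge of $\E_k$. If
\[
s_y-s_b>2M\qquad\text{and}\qquad s_{l'}-s_{h_{M-r}}>2M,
\]
then the label is unchanged and $|\E_k\cap\hat\E_k|\ge\lambda$.

Indeed, the second paragraph of Appendix~\ref{app:proof} applies as written. At least $\lambda$ of the $\lambda+r$ best edges of $\E_k$ survive, so every edge $e$ in the list of the third paragraph has $s_e\ge s_{l'}-2M>s_{h_{M-r}}$. At most $M-r$ edges are inserted, so the same count, with $\bar\E_{M-r}$ in place of $\bar\E_M$, bounds the length of the list by $k$.

\end{document}
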